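\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amsmath,amssymb,amsthm,booktabs,tabularx,float,enumitem}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\setlist{topsep=3pt,itemsep=2pt}
\floatstyle{ruled}
\newfloat{algorithm}{tbp}{loa}
\floatname{algorithm}{Algorithm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\E}{\mathbb E}
\newcommand{\Prb}{\mathbb P}
\newcommand{\ind}{\mathbf 1}
\newcommand{\softO}{\widetilde O}
\newcommand{\cX}{\mathcal X}
\newcommand{\cC}{\mathcal C}
\newcommand{\cG}{\mathcal G}
\newcommand{\cM}{\mathcal M}
\newcommand{\cP}{\mathcal P}
\newcommand{\cR}{\mathcal R}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Variance-Aware Non-Stationary Linear Bandits:\\
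Minimax Regret Without Supplied Budgets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
How much a bandit policy should explore depends on how noisy its
environment is and how far that environment moves. We determine the
optimal dynamic regret for linear bandits with changing action sets,
and attain it without knowing either quantity. Let $d$ be the dimension,
$T$ the horizon, $B\ge1$ a bound on the Euclidean path length of the
parameter, and $Q$ a bound on the total reward variance. Up to powers
of $\log T$, the minimax expected dynamic regret is
\[
 \min\{T,\;(d^2QBT)^{1/3}+\sqrt{dBT}\}.
\]
One polynomial-time policy, given only $d$ and $T$, attains this rate
for all such $Q,B$ in oblivious environments. Earlier variance-dependent
bounds retain a term of order $B^{1/3}T^{2/3}$ even with no noise and
both budgets supplied. The proof has two parts. A regression with capped
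eigenvalues tracks drift with no loss in the dimension. A randomized
audit then detects when an arbitrary learner has large dynamic regret.
The audit also gives a black-box reduction that preserves
variance-dependent guarantees and requires no optimism. For $A$-armed
bandits with arbitrary bounded noise, it shows that the best competitive
ratio against all supplied-budget minimax rates is
$\widetilde\Theta((T/A)^{1/4})$.
\end{abstract}

\section{Introduction}
\label{sec:intro}
A policy facing drift pays to estimate rewards and pays again to check
that its estimates are still valid. For $A$ arms, X.~Zhang
\cite{xzhang} determined both costs in terms of a variance budget $Q$
and a variation budget $B$. The policy must be told both numbers, and
removing that requirement was left open. For linear rewards, the
optimal rate was unknown even with both numbers supplied. The upper
bounds of Wang et al.\ \cite{wang} stay at order $T^{2/3}$ as the noise
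vanishes, while the lower bound falls to order $\sqrt T$ \cite{whl}.
We resolve the two questions together, in the linear model with action
sets that may change every round.

\paragraph{The minimax rate.}
Define
\begin{equation}
 \Xi(d,T;Q,B)=\min\{T,\;(d^2QBT)^{1/3}+\sqrt{dBT}\}.
 \label{eq:Xi}
\end{equation}
Theorem~\ref{thm:supplied} shows that $\Xi$ is the minimax regret, up to
logarithms, for every $d,T\ge2$, $Q\in[0,T]$ and $B\ge1$. There is no
lower-order term and no requirement that $T$ be large compared with $d$.

\paragraph{Removing both budgets.}
Our main result is Theorem~\ref{thm:main}. Let $V$ and $\Delta$ be the
actual total variance and path length. A policy that knows only $d$
and $T$ has expected regret
\[
 \softO\Bigl((d^2V\Delta T)^{1/3}+\sqrt{d(1+\Delta)T}
       +\min\{d\sqrt T,(d^2VT)^{1/3}\}\Bigr).
\]
It is therefore minimax optimal, up to logarithms, on all classes with
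$B\ge1$ at once. Without noise its regret is
$\softO(\sqrt{d(1+\Delta)T})$. Without drift it is $\softO(d\sqrt T)$.

\paragraph{A general reduction and the price of adapting.}
The method that removes the budgets is not specific to linear rewards.
Theorem~\ref{thm:blackbox} tunes the restart period of a base learner
known only through an expected-regret bound, and keeps the variance
dependence of that bound. For $A$ arms, Theorem~\ref{thm:frontier}
also treats budgets below one, where adaptation has a polynomial
price. It attains, on all environments, the tradeoff that
\cite{xzhang} attained on a disclosed deterministic family. The
competitive-ratio lower bound $\Omega((T/A)^{1/4})$ of that paper is
thus tight up to logarithms.

\paragraph{Proof roadmap.}
Section~\ref{sec:supplied} builds the base learner. At accuracy
$\epsilon$ it caps the eigenvalues of its design matrix at
$\epsilon^{-2}$. A parameter move of length $\delta$ then adds only
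$2\delta$ to the error bound of any prediction in use, and the cap
costs a constant factor in the number of updates.
Section~\ref{sec:audit} compares a running learner with fresh
challengers on random intervals. A weighted count of their victories
stays small when the learner is good, and grows when its regret is
large. Section~\ref{sec:main} combines the two tools.
Section~\ref{sec:general} gives the general reduction, and
Appendix~\ref{app:lower} gives the lower bounds.

\paragraph{Relation to prior work.}
The base learner builds on layered elimination \cite{auer02,chu} and
the variance-adaptive weighting of \cite{save}. The audit builds on
multiscale replay \cite{ago,cllw,master} and on the challenge rounds
of M.~Zhang \cite{mzhang}. The lower bounds use known constructions.
Section~\ref{sec:related} identifies the borrowed ingredients and
compares the guarantees.

\paragraph{Scope of the claims.}
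The theorems concern expected regret in oblivious environments.
Constants and logarithmic powers are large, and we have not optimized
them. For linear rewards the upper bound holds at every path length,
but optimality is claimed only for $B\ge1$. The $A$-armed competitive
ratio covers all $B\ge0$.

\section{Model and quantities}
\label{sec:model}
There are $T\ge2$ rounds. In advance, the environment chooses finite
nonempty action sets $\cX_t$ and, for each $x\in\cX_t$, a reward law on
$[-1,1]$ with mean $\mu_t(x)$ and variance $\sigma_t^2(x)$. In round
$t$ the policy sees $\cX_t$, plays $x_t$, and receives a fresh draw
$X_t$ from the corresponding law. Put
\[
 \mu_t^\star=\max_x\mu_t(x),\quad
 g_t(x)=\mu_t^\star-\mu_t(x),\quad
 \xi_t=X_t-\mu_t(x_t),\quad
 R_T=\sum_{t=1}^Tg_t(x_t).
\]
Thus $0\le g_t\le2$ and $|\xi_t|\le2$. We write $\ell=10\log_2T$, so
that $\ell\ge10$ and $e^{-\ell}\le T^{-14}$. The symbol $\softO$ hides
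universal constants and universal powers of $\ell$.

\paragraph{Variance and variation.}
In the \emph{linear model}, $\mu_t(x)=\ip{\theta_t}x$, and both
$\theta_t$ and the actions lie in the Euclidean unit ball $\mathbb B$
of $\mathbb R^d$, $d\ge2$. Set
$\delta_t=\|\theta_{t+1}-\theta_t\|_2$ and
$q_t=\max_x\sigma_t^2(x)\le1$. For an interval $J$, let
\[
 V_J=\sum_{t\in J}q_t,\qquad
 \Delta_J=\sum_{t,t+1\in J}\delta_t,\qquad
 V=V_{[T]},\qquad \Delta=\Delta_{[T]}.
\]

\paragraph{Learners on subsets of rounds.}
A \emph{learner} proposes an action, possibly at random, from the
round number, the current action set and its own record. We
\emph{feed} it by playing its proposal and adding the round to its
record. A round in which it is not fed leaves its state unchanged.
A \emph{run on $S\subseteq[T]$} feeds a fresh copy in exactly the
rounds of $S$, and counts regret in those rounds. For a fixed
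environment, $\cR(\cM)$ denotes the largest expected regret of the
learner $\cM$ on a fixed set $S$.

\paragraph{Dyadic partitions.}
An interval is \emph{dyadic} if it has the form
$\{(i-1)n+1,\ldots,in\}\subseteq[T]$ with $n$ a power of two. For a
power of two $H\le T$, let $\cP_H$ partition $[T]$ into
$\lfloor T/H\rfloor$ dyadic intervals of length $H$ and at most $\ell$
shorter dyadic intervals. For $u,v\ge1$, Cauchy--Schwarz gives
\begin{equation}
 \sum_{I\in\cP_H}\bigl(u+\sqrt{vV_I}+|I|\Delta_I\bigr)
 =\softO(\Pi_{u,v}(H)),\qquad
 \Pi_{u,v}(H):=\frac{uT}H+\sqrt{\frac{vVT}H}+H\Delta.
 \label{eq:Pi}
\end{equation}
Suppose $\Delta\le2T$. Round
$\min\{T,\max\{1,\sqrt{uT/\Delta},(vVT/\Delta^2)^{1/3}\}\}$ down to a
power of two $H$, reading this expression as $T$ when $\Delta=0$.
Substitution, with $\Delta\le\sqrt{2u\Delta T}$, shows that
\begin{equation}
 \Pi_{u,v}(H)=O\bigl(u+\sqrt{vV}+(vV\Delta T)^{1/3}
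                     +\sqrt{u\Delta T}\bigr).
 \label{eq:balance}
\end{equation}

\section{The minimax rate with supplied budgets}
\label{sec:supplied}
Let $\mathfrak R(d,T;Q,B)$ be the minimax value of $\E[R_T]$ over linear
environments with $V\le Q$ and $\Delta\le B$, when the policy is given
$d,T,Q,B$.

\begin{theorem}[Variance--variation minimax rate]
\label{thm:supplied}
For all $d,T\ge2$, $Q\in[0,T]$ and $B\ge1$, the value
$\mathfrak R(d,T;Q,B)$ is $\Omega(\Xi)$ and $\softO(\Xi)$, with $\Xi$
as in \eqref{eq:Xi}. A deterministic policy attains the upper bound.
\end{theorem}

\subsection{Capped regression}
Fix $0<\eta\le\eta_0:=1/(400\ell)$. The learner has levels
$j=1,\ldots,\lceil\log_2T\rceil$, with scales $\epsilon_j=2^{-j}$.
Each level stores a triple $(m,\Sigma,E)$, initially $(0,\Id,0)$.
Write $\|x\|_\Sigma^2=x^\top\Sigma x$. A level of scale $\epsilon$ is
updated only at an action $x$ with $\|x\|_{\Sigma^{-1}}>2\epsilon$.
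After observing the reward $X$, it computes
\[
 \alpha=\eta\epsilon,\qquad
 \omega=\frac{\alpha}{\|x\|_{\Sigma^{-1}}^2},\qquad
 z=X-\ip mx,\qquad
 \widetilde\Sigma=\Sigma+\omega xx^\top,
\]
and moves to
\begin{equation}
 m^+=\mathop{\rm argmin}_{y\in\mathbb B}
  \|y-m-\omega z\widetilde\Sigma^{-1}x\|_{\widetilde\Sigma},\qquad
 \Sigma^+=\widetilde\Sigma\wedge\epsilon^{-2},\qquad
 E^+=E+\alpha\omega z^2.
 \label{eq:update}
\end{equation}
Here $\wedge\,\epsilon^{-2}$ replaces each eigenvalue $\lambda$ by
$\min\{\lambda,\epsilon^{-2}\}$. If $E^+>1/\ell$, the level is then
\emph{reset} to $(0,\Id,0)$. Resets divide the run into \emph{epochs}
of that level. A resetting round is the last round of its epoch.
At all times,
\begin{equation}
 \Id\preceq\Sigma\preceq\epsilon^{-2}\Id,\qquad |z|\le2,\qquad
 \alpha\omega\le\eta^2/4.
 \label{eq:invariants}
\end{equation}

\begin{algorithm}[tb]
\caption{Capped layered regression}
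\label{alg:clr}
\textbf{Input:} $d,T$ and $\eta\in(0,\eta_0]$. In each round $t$:
\begin{enumerate}
\item Set $\cC_1=\cX_t$. For $j=1,\ldots,\lceil\log_2T\rceil$:
 \begin{enumerate}
 \item If some $x\in\cC_j$ has $\|x\|_{\Sigma_j^{-1}}>2\epsilon_j$,
 play it, update level $j$ by \eqref{eq:update}, reset that level if
 $E^+>1/\ell$, and end the round.
 \item Otherwise level $j$ is \emph{passed}. Set the forecast
 $f_t=\max_{x\in\cC_j}\ip{m_j}x$ and let
 $\cC_{j+1}=\{x\in\cC_j:\ip{m_j}x\ge f_t-88\epsilon_j\}$.
 \end{enumerate}
\item If every level is passed, play any surviving action.
\end{enumerate}
\end{algorithm}

Algorithm~\ref{alg:clr} gives the action rule. Level $1$ is always
passed, so a forecast $f_t\in[-1,1]$ of $\mu_t^\star$ is available
before the reward is drawn. The audit will use this forecast.

\begin{lemma}[The cap costs a constant factor]
\label{lem:count}
An epoch at scale $\epsilon$ contains at most $2d\ell/(\eta\epsilon)$
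updates.
\end{lemma}
\begin{proof}
Passing from $\Sigma$ to $\widetilde\Sigma$ raises the log-determinant
by $\log(1+\alpha)\ge\alpha/2$. Let $\lambda_i$ and
$\widetilde\lambda_i$ be their ordered eigenvalues. Since
$\lambda_i\le\widetilde\lambda_i$ and $\lambda_i\le\epsilon^{-2}$, the
cap lowers the log-determinant by at most
\[
 \sum_i(\epsilon^2\widetilde\lambda_i-1)_+
 \le\epsilon^2\sum_i(\widetilde\lambda_i-\lambda_i)
 =\epsilon^2\omega\|x\|_2^2\le\alpha/4.
\]
Each update therefore gains at least $\alpha/4$. The log-determinant
starts at zero and never exceeds $2d\log(2T)\le d\ell/2$.
\end{proof}

\begin{lemma}[Tracking under drift and unknown noise]
\label{lem:track}
Run Algorithm~\ref{alg:clr} on a subset $S$ of an interval $J$, and
let $W=\sum_{t\in S}\xi_t^2$. With probability at least $1-T^{-6}$,
every level satisfies
\[
 \|\theta_t-m\|_\Sigma\le22+2\Delta_J/\epsilon
\]
at the start of every round, and is reset at most
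$\ell\eta^2W+32\ell\eta\Delta_J/\epsilon$ times.
\end{lemma}
\begin{proof}
Renumber the rounds of $S$ consecutively. Their path length is at most
$\Delta_J$. Fix a level and put $\rho_t=\|\theta_t-m\|_\Sigma$, which
is at most $2/\epsilon$. In an update round let
$h=\ip{\theta_t-m}x$, so that $z=h+\xi_t$. Then
\[
 \|\theta_t-m-\omega z\widetilde\Sigma^{-1}x\|_{\widetilde\Sigma}^2
 =\rho_t^2+\omega h^2-2\omega zh
   +\omega^2z^2\|x\|_{\widetilde\Sigma^{-1}}^2.
\]
Neither the projection nor the cap increases this distance, and
$\omega\|x\|_{\widetilde\Sigma^{-1}}^2\le\alpha$. Hence
$\rho_t^+:=\|\theta_t-m^+\|_{\Sigma^+}$ satisfies
\begin{equation}
 (\rho_t^+)^2\le\rho_t^2-\omega h^2-2\omega h\xi_t+\alpha\omega z^2.
 \label{eq:step}
\end{equation}
In other rounds put $\rho_t^+=\rho_t$. Within an epoch, the cap gives
$\rho_{t+1}\le\rho_t^++\delta_t/\epsilon$, and so
\begin{equation}
 \rho_{t+1}^2\le(\rho_t^+)^2+2\rho_{t+1}\delta_t/\epsilon.
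 \label{eq:drift}
\end{equation}

For a power of two $P\in[1,2/\epsilon]$, let
$y_t=-\ell\omega h\xi_t/P$ in update rounds with $\rho_t\le P$, and
$y_t=0$ otherwise. These are martingale differences. Cauchy--Schwarz
gives $|\omega h|\le\rho_t\sqrt{\alpha\omega}$, so
$y_t^2\le\ell^2\alpha\omega\xi_t^2\le1/4$. Since
$e^{y-y^2}\le1+y$ for $|y|\le1/2$, on each fixed interval of rounds
\begin{equation}
 \sum y_t\le\ell+\sum y_t^2
 \label{eq:event}
\end{equation}
except with probability $e^{-\ell}$. There are at most $T^5$ choices
of level, interval and $P$. Assume that \eqref{eq:event} holds for all
of them.

Fix an epoch, with internal path length $\Delta'$ and sum of squared
noises $W'$. Let $\bar\rho$ be the larger of $1$ and the maximum of
$\rho_t$ over the epoch. Choose a power of two $P$ with
$\bar\rho\le P\le\min\{2\bar\rho,2/\epsilon\}$. Over the updates in
any prefix of the epoch, let $U=\sum\omega h^2$. The reset rule and
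\eqref{eq:invariants} give
$E=\sum\alpha\omega z^2\le1/\ell+\eta^2\le2/\ell$.
Using \eqref{eq:event}, $\xi_t^2\le2z^2+2h^2$ and $P\alpha\le2\eta$,
we obtain
\[
 -2\sum\omega h\xi_t
 \le2P\Bigl(1+\ell\sum\alpha\omega\xi_t^2\Bigr)
 \le2P(5+2\ell\alpha U)\le20\bar\rho+U/2.
\]
The epoch starts with $\rho\le1$. Sum \eqref{eq:step} and
\eqref{eq:drift} over a prefix ending in round $t$. This gives
\begin{equation}
 \zeta^2+U/2\le\bar\rho\,(22+2\Delta'/\epsilon)
 \label{eq:energy}
\end{equation}
for $\zeta=\rho_t^+$, and also for $\zeta=\rho_{t+1}$ if $t+1$ is in
the epoch. Maximizing over prefixes yields
$\bar\rho\le22+2\Delta'/\epsilon$, the first claim.

Now apply \eqref{eq:energy} to the whole epoch with
$\bar\rho\le2/\epsilon$. It gives
$\alpha U\le88\eta+8\eta\Delta'/\epsilon$. If the epoch ends in a
reset, then
\[
 1/\ell<E\le2\alpha U+\eta^2W'/2
 \le176\eta+16\eta\Delta'/\epsilon+\eta^2W'/2.
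\]
As $176\eta\le1/(2\ell)$, it follows that
$1\le\ell\eta^2W'+32\ell\eta\Delta'/\epsilon$. Summing over these
epochs proves the second claim.
\end{proof}

\subsection{Interval regret and the upper bound}
Call $g_t(x_t)+|f_t-\mu_t^\star|$ the \emph{loss} of round $t$, and
set $\kappa=10^3\ell^3$.

\begin{proposition}[Interval guarantee]
\label{prop:interval}
Let $n=|J|$, and call level $j$ \emph{coarse} if
$\epsilon_j\ge d/(\eta n)$. On the event of Lemma~\ref{lem:track}:
\begin{enumerate}[label=(\alph*)]
\item The total loss is at most $\kappa(d/\eta+\eta dW+n\Delta_J)$.
\item The loss through the first reset of a coarse level, or through
the end of the run if there is none, is at most
$\kappa(d/\eta+n\Delta_J)$.
\item A coarse level is reset only if
$32\ell\eta^2(W+n\Delta_J/d)\ge1$.
\end{enumerate}
The complementary event contributes at most $1$ to the expected loss.
\end{proposition}
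\begin{proof}
If level $j$ is passed, Lemma~\ref{lem:track} gives
\[
 |\ip{\theta_t-m_j}x|\le44\epsilon_j+4\Delta_J\qquad(x\in\cC_j).
\]
Let $\mu^{(j)}$ be the largest mean in $\cC_j$. If an action attaining
it is removed, its estimate is more than $88\epsilon_j$ below that of
a retained action. In either case
$\mu^{(j+1)}\ge\mu^{(j)}-8\Delta_J$. If $j$ is the last level passed,
the played action lies in $\cC_{j+1}$. Therefore
\[
 g_t(x_t)\le176\epsilon_j+8j\Delta_J,\qquad
 |f_t-\mu_t^\star|\le44\epsilon_j+8j\Delta_J.
\]
Either this round updates level $j+1$, or $\epsilon_j\le1/T$.
Let level $j$ have $n_j$ updates and $r_j$ resets. The total loss is
at most
\[
 220+4\ell n\Delta_J+440\sum_j\epsilon_jn_j,
 \qquad\text{where}\quad
 \epsilon_jn_j\le\min\{\epsilon_jn,\;2d\ell(1+r_j)/\eta\}
\]
by Lemma~\ref{lem:count}. The bound on $r_j$ gives
\[
 \epsilon_jn_j\le2d\ell/\eta+2\ell^2\eta dW
   +\min\{\epsilon_jn,\;64\ell^2d\Delta_J/\epsilon_j\}.
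\]
The minimum is at most $8\ell\sqrt{dn\Delta_J}\le4\ell(d+n\Delta_J)$.
Summing over at most $\ell$ levels proves (a).

For (b), each coarse level has used one epoch, so
$\epsilon_jn_j\le2d\ell/\eta$. Every other level has
$\epsilon_jn\le d/\eta$. For (c), substitute
$1/\epsilon_j\le\eta n/d$ into the bound on $r_j$. Finally, the total
loss never exceeds $4T$.
\end{proof}

Let $\cM_{H,\eta}$ run a fresh copy of Algorithm~\ref{alg:clr} on each
interval of $\cP_H$. Since $\E[W]\le V_J$, part (a) gives
\begin{equation}
 \cR(\cM_{H,\eta})=\softO\Bigl(\frac{dT}{\eta H}+\eta dV+H\Delta\Bigr).
 \label{eq:restart}
\end{equation}
This is $\softO(\Pi_{d,d^2}(H))$ whenever $\eta\le\eta_0$ is within a
factor of two of $\min\{\eta_0,\sqrt{T/(HV)}\}$.

\begin{proof}[Upper bound in Theorem~\ref{thm:supplied}]
We may assume $\Xi<T$. Then $B<T$, $d<T$ and $d\sqrt Q<T$, so
$d\le\sqrt{dBT}$ and $d\sqrt Q\le(d^2QBT)^{1/3}$. Choose $H$ and
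$\eta$ as above with $(Q,B)$ in place of $(V,\Delta)$, and apply
\eqref{eq:restart} and \eqref{eq:balance}.
\end{proof}

\section{Auditing dynamic regret}
\label{sec:audit}
Among $O(\ell^2)$ choices of $(H,\eta)$, one is well tuned. We need to
recognize and discard the others, although their regret is not
observed. This section does so without assuming linear rewards.

\subsection{Tests and the audit guarantee}
Fix a threshold $L\ge1$ and a number $c\in[32^2,T]$. Let $\beta(n)$ be
the least power of two that is at least $\sqrt{cn}$. A \emph{type} is
a pair $(n,b)$ of powers of two with $1\le n\le T$ and
$32\le b\le\beta(n)$. It describes a test of length $n$ that may lose
an amount of order $b$. There are $N\le\ell^2$ types. Each has an
opening probability
\[
 p_{n,b}=\min\{1,\;Ln/(Tb)\}
\]
and a \emph{tester}. A tester is a learner that attaches a forecast
$f_t\in[-1,1]$ to each proposal, and may \emph{resign} after being fed.

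A \emph{test} is a pair $(J,b)$ with $J$ dyadic and $(|J|,b)$ a type.
It is \emph{reliable} if $V_J\le b^2$ and, for every $S\subseteq J$,
its tester run on $S$ until resignation satisfies
\begin{equation}
 \E\sum g_t(x_t)\le b,\qquad \E\sum(f_t-\mu_t^\star)^2\le b^2.
 \label{eq:reliable}
\end{equation}
We assume there are functions $b_0\ge32$ and $D\ge0$ on dyadic
intervals with the following properties.
\begin{enumerate}[label=(A\arabic*)]
\item The test $(J,b)$ is reliable whenever $b\ge b_0(J)$.
\item The test $(J,\beta(|J|))$ is reliable whenever $|J|\ge c$ and
$\beta(|J|)\ge D(J)$.
\item If $J_1,J_2$ are the halves of $J$, then $D(J_1)+D(J_2)\le D(J)$.
\end{enumerate}
These functions depend on the environment and appear only in the
analysis. So do
\[
 \Phi=\min_{\cP}\sum_{I\in\cP}\bigl(b_0(I)+D(I)\bigr),\qquad
 F=\sum_{(J,b)}b\max_{S\subseteq J}
       \Prb(\text{the tester resigns on }S),
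\]
where $\cP$ ranges over partitions of $[T]$ into dyadic intervals.

\begin{algorithm}[tb]
\caption{Audit of a learner}
\label{alg:audit}
\textbf{Input:} a fresh learner $\cM$, numbers $L,c$, testers, and a
first round $t_0$.\\
Set the score to zero. In each round $t=t_0,\ldots,T$:
\begin{enumerate}
\item Open each test $(J,b)$ with $t=\min(J\cap[t_0,T])$ independently
with probability $p_{|J|,b}$. Give it a fresh tester and a statistic
$G=0$.
\item Collect the proposals of $\cM$ and of the testers of all open
tests. Toss a fair coin.
\item On heads (a \emph{training round}), feed $\cM$.
\item On tails (an \emph{audit round}), draw a uniform type and a
uniform sign $s\in\{-1,1\}$.
 \begin{enumerate}
 \item If this type has an open test and $s=1$, feed its tester.
 Otherwise play the proposal of $\cM$ and feed no learner.
 \item If this type has an open test $(J,b)$, with forecast $f_t$, set
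 $Z=s(X_t-f_t)$ and add $Z-Z^2/b$ to its statistic $G$.
 \end{enumerate}
\item Close as a \emph{success} each test with $G\ge2\ell b$ or a
resigned tester, adding $b/p_{|J|,b}$ to the score. Then close as a
\emph{failure} each test with $G\le-90b$ or $t=\max J$.
\item If the score is at least $L$, raise an \emph{alarm} and stop.
\end{enumerate}
\end{algorithm}

In Algorithm~\ref{alg:audit}, subtracting the forecast removes the
fluctuation that a random sign would otherwise create even for
deterministic rewards. The penalty $Z^2/b$ controls false successes at
any noise level.

\begin{theorem}[Audit guarantee]
\label{thm:audit}
Assume (A1)--(A3). For every learner $\cM$, conditionally on the
history before $t_0$:
\begin{enumerate}[label=(\roman*)]
\item the expected regret during the audit is at most
$2\cR(\cM)+91NL$;
\item the probability of an alarm is at most $(1+\cR(\cM)+F)/L$;
\item the expected regret during the audit is $\softO(L+cT/L+\Phi)$.
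\end{enumerate}
\end{theorem}
The last bound does not involve $\cM$. However poor the learner is,
the audit stops it in time.

\subsection{One test}
For the analysis, continue the procedure to round $T$, ignoring the
alarm. Let $\cG$ be generated by the fair coins, all proposals of
$\cM$, and all its feedback. The environment is oblivious and $\cM$ is
fed only in training rounds. Conditioning on $\cG$ therefore leaves
unchanged the laws of the opening decisions, types, signs, tester
randomization and reward draws in audit rounds.

Let $\gamma_t$ be the gap of the proposal of $\cM$ if $t\ge t_0$ is an
audit round, and zero otherwise. Call $\Gamma(J)=\sum_{t\in J}\gamma_t$
the \emph{mass} of a set $J$. Masses are $\cG$-measurable. Put
$K=4N(2\ell+90)$.

\begin{lemma}[Cost, false success and detection]
\label{lem:test}
Condition on $\cG$, on the past, and on the opening of $(J,b)$.
\begin{enumerate}[label=(\alph*)]
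\item Up to any stopping time, playing this tester in place of $\cM$
adds at most $91b$ to the expected regret.
\item The statistic reaches $2\ell b$ with probability at most
$e^{-\ell}+\Gamma(J)/(2N\ell b)$.
\item If the test is reliable and $\Gamma(J)\ge Kb$, it succeeds with
probability at least $1/2$.
\end{enumerate}
\end{lemma}
\begin{proof}
All sums run over audit rounds in which the test is open. Let $a_t$ be
the gap of the tester's proposal and $\phi_t=f_t-\mu_t^\star$. Let
$Z_t$ be the value of $Z$ if this type is drawn, and zero otherwise.
Write $\E_t$ for expectation after the proposals and before the type
and sign are drawn. Using $(g+\phi)^2\le4g+2\phi^2$ for $g\in[0,2]$,
\begin{equation}
 \E_tZ_t=\frac{\gamma_t-a_t}{2N},\qquad
 \E_tZ_t^2\le\frac{2q_t+4a_t+4\gamma_t+4\phi_t^2}{2N}.
 \label{eq:moments}
\end{equation}
Let $G_t$ be the statistic and $\Gamma_t$ the sum of the $\gamma_i$
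through round $t$. Put $y_t=Z_t/b$, so that $|y_t|\le1/16$.

For (a), the expected added regret is $-\E\sum Z_t$ by
\eqref{eq:moments}. At every time, $\sum Z_t\ge G\ge-91b$.

For (b), we have
$\E_te^{y_t-y_t^2}\le1+\E_ty_t\le e^{\gamma_t/(2Nb)}$. Hence
$\exp(G_t/b-\Gamma_t/(2Nb))$ is a supermartingale. If
$\Gamma(J)\le2N\ell b$, Ville's inequality bounds the probability by
$e^{-\ell}$. Otherwise the claimed bound exceeds one.

For (c), use $e^{-y+y^2}\le1-y+4y^2$ for $|y|\le1/2$. With
\eqref{eq:moments} and $b\ge32$, this gives
\[
 \E_te^{-y_t+y_t^2}\le\exp\Bigl(-\frac{\gamma_t}{4Nb}+Y_t\Bigr),
 \qquad
 Y_t=\frac1{2N}\Bigl(\frac{2a_t}b+\frac{8q_t+16\phi_t^2}{b^2}\Bigr).
\]
The tester is fed with probability $1/(2N)$, independently of its
proposal. Thus $\E\sum a_t/(2N)$ and $\E\sum\phi_t^2/(2N)$ are its
expected regret and squared forecast error on the rounds in which it
is fed. Given all types and signs, those rounds are an initial segment
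of a run on a fixed subset of $J$. Reliability yields
$\E\sum Y_t\le2+4+16=22$.

By Markov's and Ville's inequalities, with probability at least $1/2$
we have $\sum Y_t\le88$ and the supermartingale
$\exp(-G_t/b+\Gamma_t/(4Nb)-\sum_{i\le t}Y_i)$ stays below $4$. On
this event,
\[
 G_t/b>\Gamma_t/(4Nb)-90
\]
up to and including closure. The lower barrier is never reached. If
the test lasts until the end of $J$, then $G/b>K/(4N)-90=2\ell$.
So it closes as a success.
\end{proof}

\subsection{Completing the audit analysis}
\begin{proof}[Proof of Theorem~\ref{thm:audit}]
Let $\tau$ be the alarm round, or $T$ if there is none. The proposal
of $\cM$ and the event $\{t\le\tau\}$ are determined before the coin
of round $t$. Its proposals through $\tau$ therefore have expected
total gap $2\E\sum_{t\le\tau}\gamma_t$. Each type has at most $T/n$
tests, and $(T/n)p_{n,b}b\le L$. By Lemma~\ref{lem:test}(a), the
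expected regret during the audit is at most
\begin{equation}
 2\E\sum_{t\le\tau}\gamma_t+91NL.
 \label{eq:decomp}
\end{equation}
Fairness of the coin also shows that $\E\Gamma([T])$ equals the
expected regret of $\cM$ on its training rounds. Conditioning on the
coins bounds this by $\cR(\cM)$. This proves (i).

The weight $b/p$ cancels the opening probability $p$. By
Lemma~\ref{lem:test}(b), the expected score at round $T$ is at most
\[
 F+\sum_{(J,b)}\Bigl(be^{-\ell}+\frac{\E\Gamma(J)}{2N\ell}\Bigr)
 \le F+1+\cR(\cM),
\]
because $\sum_{(J,b)}b\le8T^2$ and tests of one type are disjoint.
Markov's inequality proves (ii).

For (iii), condition on $\cG$. Call $(J,b)$ a \emph{witness} if it is
reliable and $\Gamma(J)\ge Kb$. We first assign nearly all mass to
witnesses, and then bound the witnesses met before the alarm.

\emph{Assigning mass.}
Take an interval $I$ of a partition attaining $\Phi$. Visit its dyadic
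subintervals $J$ in order of increasing length. If the unassigned
rounds of $J$ have mass at least $K\beta(|J|)$, mark $J$ and assign
these rounds to it. No singleton is marked. Each half of $J$ was left
with unassigned mass below $K\beta(|J|)$, so a marked interval receives
less than $2K\beta(|J|)$. It also satisfies
$2|J|\ge K\sqrt{c|J|}$, and hence $|J|\ge c$.

By (A2), for a marked $J$ either $(J,\beta(|J|))$ is a witness, or $J$
receives at most $2KD(J)$. There are at most $\ell$ lengths. By (A3),
intervals of the second kind receive at most $2K\ell D(I)$ in total.

The mass $\Gamma'$ still unassigned in $I$ is below $K\beta(|I|)$. If
$\Gamma'\ge2Kb_0(I)$, choose a power of two $b$ with
$Kb\le\Gamma'<2Kb$. Then $b_0(I)<b<\beta(|I|)$, so $(I,b)$ is a
witness by (A1). Assign the remaining rounds to it. Otherwise leave
them unassigned. Doing this for every $I$ shows that
\begin{equation}
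 \sum_{t\le\tau}\gamma_t\le2K\ell\Phi
  +2K\sum_{\text{witnesses }(J,b)}
       b\,\ind\{\min(J\cap[t_0,T])\le\tau\}.
 \label{eq:cover}
\end{equation}

\emph{Counting witnesses.}
Fix a type $(n,b)$, let $p=p_{n,b}$, and list its witnesses in time
order. Let $\iota_i$ be the indicator in \eqref{eq:cover} for the
$i$th witness, and let $\chi_i$ indicate that this test is opened and
succeeds. The value $\iota_i$ is known before the opening decision.
Lemma~\ref{lem:test}(c) thus gives
$\E[\iota_i\chi_i\mid\cG]\ge(p/2)\E[\iota_i\mid\cG]$.
Among witnesses with $\iota_i=1$, all but the last end before round
$\tau$, while the score is below $L$. Hence
$(b/p)\sum_i\iota_i\chi_i\le L+b/p$. Since $b\le2\sqrt{cn}$,
\[
 b/p=\max\{b,\;Tb^2/(Ln)\}\le L+4cT/L.
\]
It follows that $b\sum_i\E[\iota_i\mid\cG]\le4L+8cT/L$. Sum over the
$N$ types and substitute into \eqref{eq:cover} and \eqref{eq:decomp}.
\end{proof}

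\paragraph{The staged policy.}
Take candidate learners $\cM_1,\ldots,\cM_M$ and $L_0\in[1,T]$. Stage
$i\ge0$ uses the threshold $L_i=2^iL_0$, a value $c\le L_i^2/T$, and
its own testers. It audits the candidates one after another, each
until its alarm. Once $L_i>T$, the policy plays arbitrarily.

\begin{corollary}[Selection by auditing]
\label{cor:staged}
Suppose that every auditing stage satisfies (A1)--(A3), with
$\Phi\le\Phi^\star$ and $\min\{F,L_i\}\le F^\star$. From any starting
round, the staged policy has expected regret
\[
 \softO\Bigl(M\bigl[L_0+\min_k\cR(\cM_k)+\Phi^\star+F^\star\bigr]\Bigr).
\]
\end{corollary}
\begin{proof}
Since $cT/L_i\le L_i$, Theorem~\ref{thm:audit}(iii) bounds the
conditional expected cost of stage $i$ by $\softO(M(L_i+\Phi^\star))$.
This bound also covers the final arbitrary play. Stage $i+1$ is reached
only if the best candidate triggers an alarm in stage $i$. By (ii),
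\[
 L_{i+1}\Prb(\text{stage $i+1$ is reached})
 \le2\bigl(1+\min_k\cR(\cM_k)+F^\star\bigr).
\]
There are at most $\ell$ stages.
\end{proof}

\section{The minimax rate with neither budget supplied}
\label{sec:main}
\begin{theorem}[Simultaneous minimax regret]
\label{thm:main}
There is a policy that receives only $d,T$ and, in every linear
environment, satisfies $\E[R_T]=\softO(\Psi)$, where
\[
 \Psi=(d^2V\Delta T)^{1/3}+\sqrt{d(1+\Delta)T}
       +\min\{d\sqrt T,\;(d^2VT)^{1/3}\}.
\]
In particular, for every $Q\in[0,T]$ and $B\ge1$, its expected regret
is $\softO(\Xi(d,T;Q,B))$ whenever $V\le Q$ and $\Delta\le B$.
\end{theorem}

A tester that must cope with unit noise needs $c$ of order $d^2$,
which would force an additive $d\sqrt T$. We start with $c$ of order
$d$ and let the tester resign when its residuals are too large.
Frequent resignations are evidence of enough noise or drift to pay for
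a higher threshold.

\begin{proof}
Put $c_0=4\kappa d/\eta_0=\softO(d)$. If $c_0>T$ or $\Psi\ge T$, the
bound $R_T\le2T$ suffices. Otherwise $d\le\sqrt{dT}$ and
$d\sqrt V\le\min\{d\sqrt T,(d^2VT)^{1/3}\}$. By \eqref{eq:balance},
\begin{equation}
 \min_H\Pi_{d,d^2}(H)=O(\Psi).
 \label{eq:bestH}
\end{equation}

\emph{The policy.}
Use the staged policy with $L_0=\sqrt{c_0T}$. At threshold $L$ take
$c=L^2/T\in[c_0,T]$. The candidates are the learners $\cM_{H,\eta}$
with $H\le T$ a power of two and $\eta=2^{-k}\eta_0$,
$0\le k\le\lceil\log_2T\rceil$. There are at most $\ell^2$ of them.
By \eqref{eq:restart} and \eqref{eq:bestH}, one has
$\cR=\softO(\Psi)$.

The tester of type $(n,b)$ is Algorithm~\ref{alg:clr} with
$\eta=\min\{\eta_0,4\kappa d/b\}$. If $n\ge c$ and $b=\beta(n)$, it
resigns at the first reset of a coarse level. Other testers never
resign.

\emph{Reliability.}
Set
\[
 D(J)=4\kappa|J|\Delta_J,\qquad
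 b_0(J)=c_0+4\kappa d\sqrt{V_J}+D(J).
\]
Property (A3) is immediate. Let $n=|J|$. If $b\ge b_0(J)$, then
$V_J\le b^2$ and $\eta=4\kappa d/b$.
Proposition~\ref{prop:interval}(a) bounds the expected loss by
\[
 b/4+4\kappa^2d^2V_J/b+\kappa n\Delta_J+1\le b.
\]
As $|f_t-\mu_t^\star|\le2$, the expected squared forecast error is at
most $2b\le b^2$. This proves (A1). Under the conditions of (A2), we
have $b=\beta(n)\ge c\ge c_0$ and $V_J\le n\le b^2$.
Proposition~\ref{prop:interval}(b) bounds the expected loss until
resignation by $b/2+1\le b$. This proves (A2). Equations
\eqref{eq:Pi} and \eqref{eq:bestH} give $\Phi=\softO(\Psi)$.

\emph{Resignations.}
Let $\kappa_1=512\ell\kappa^2$. Outside an event of probability
$T^{-6}$, Proposition~\ref{prop:interval}(c) shows that a resignation
on $S\subseteq J$ requires
\[
 2\kappa_1dn\Delta_J\ge b^2\qquad\text{or}\qquad
 2\kappa_1d^2W\ge b^2.
\]
Since $W\le4n$ and $b^2\ge cn$, the second alternative is possible only
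if $c\le8\kappa_1d^2$. Its probability is at most
$2\kappa_1d^2V_J/b^2$. For the types that may resign,
$n/b\le\sqrt{T/c}=T/L$ and $1/b\le1/c=T/L^2$. Summing over their at
most $\ell$ lengths gives
\[
 F\le1+2\ell\kappa_1\left(\frac{d\Delta T}L
   +\frac{d^2VT}{L^2}\,\ind\{L^2\le8\kappa_1d^2T\}\right).
\]
Now $\min\{L,d\Delta T/L\}\le\sqrt{d\Delta T}$ and
$\min\{L,d^2VT/L^2\}\le(d^2VT)^{1/3}$. When the indicator is one, we
also have $L=\softO(d\sqrt T)$. Therefore $\min\{F,L\}=\softO(\Psi)$
in every stage, and Corollary~\ref{cor:staged} proves the first claim.
The second follows from $B\ge1$ and $R_T\le2T$.
\end{proof}

The policy keeps at most $\ell^2+1$ copies of Algorithm~\ref{alg:clr}.
A round takes $\softO(d^2|\cX_t|+d^3)$ arithmetic operations, together
with a constant number of $d\times d$ eigendecompositions and at most
one quadratic minimization over the unit ball.

\section{Implications beyond linear rewards}
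\label{sec:general}
\subsection{A black-box reduction that preserves variance}
In this subsection the means are arbitrary, and $\Delta_J$ is formed
from any numbers $\delta_t\ge|\mu_{t+1}^\star-\mu_t^\star|$. With a
fixed action set, any multiple $\lambda\ge1$ of the sup-norm change in
the means qualifies. A fed learner may also receive side observations
drawn with the reward, such as an episode's trajectory. The proofs in
Section~\ref{sec:audit} are unaffected.

\begin{theorem}[Black-box reduction]
\label{thm:blackbox}
Let $c_1\ge1$ and learners $(\mathcal A_n)$ be given. Suppose that, for
every dyadic $J$ and $S\subseteq J$, the expected regret of
$\mathcal A_{|J|}$ on $S$ is at most $C(J)+|J|\Delta_J$. Here $C(J)$
may be unknown and depend on the environment, subject to
\[
 1+\sqrt{V_J}\le C(J)\le c_1+\sqrt{c_1|J|}.
\]
For any learners $\cM_1,\ldots,\cM_M$, there is a policy with
\begin{equation}
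 \E[R_T]=\softO\Bigl(M\Bigl[\sqrt{c_1T}+\min_k\cR(\cM_k)
    +\min_{\cP}\sum_{I\in\cP}\bigl(C(I)+|I|\Delta_I\bigr)\Bigr]\Bigr).
 \label{eq:blackbox}
\end{equation}
In particular, if $C(J)=u+\sqrt{vV_J}$ with known $u,v\ge1$, a policy
that knows neither $V$ nor $\Delta$ has
\begin{equation}
 \E[R_T]=\softO\bigl(\sqrt{(u+v)T}+(vV\Delta T)^{1/3}
                     +\sqrt{u\Delta T}\bigr).
 \label{eq:blackboxvar}
\end{equation}
\end{theorem}
\begin{proof}
Set $c=128^2c_1$. We may assume $c\le T$. The tester of length $n$ is
$\mathcal A_n$. It never resigns, and its forecast is the last reward
it received, initially zero. If $t'<t$ are consecutive rounds of its
run, then
\[
 f_t-\mu_t^\star=\xi_{t'}-g_{t'}(x_{t'})
                  +(\mu_{t'}^\star-\mu_t^\star).
\]
Put $y=C(J)+|J|\Delta_J\ge1$. The expected squared forecast error is
at most $1+3(V_J+2y+\Delta_J^2)\le10y^2$. Hence (A1) holds with
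$b_0(J)=32y$. Take $D(J)=64|J|\Delta_J$, which satisfies (A3). If
$|J|\ge c$, then $\beta(|J|)\ge64C(J)$. If also
$\beta(|J|)\ge D(J)$, then $\beta(|J|)\ge b_0(J)$. This proves (A2).
Corollary~\ref{cor:staged}, with $L_0=\sqrt{cT}$ and $F=0$, gives
\eqref{eq:blackbox}.

For \eqref{eq:blackboxvar} we may assume $\Delta\le2T$. Take
$c_1=u+v$, and for each power of two $H\le T$ let the candidate
$\cM_H$ run a fresh $\mathcal A_{|I|}$ on each $I\in\cP_H$. Apply
\eqref{eq:Pi} and \eqref{eq:balance}, using $u\le T$ and $V\le T$.
\end{proof}

\subsection{The adaptation frontier for unrestricted noisy arms}
Now let $\cX_t=[A]$, let rewards lie in $[0,1]$, and set
$\delta_t=\|\mu_{t+1}-\mu_t\|_\infty$. Assume $A\ge2$ and $T\ge16A$.
We use four results of \cite{xzhang}.
\begin{itemize}
\item Its Theorem~4.1 identifies the supplied-budget minimax regret,
up to a logarithm, as
\[
 \Xi_A(Q,B)=\min\bigl\{T,\;A+\sqrt{AQ}+(AQBT)^{1/3}
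                  +\sqrt{AT}\min\{B,\sqrt B\}\bigr\}.
\]
\item Its Theorem~C.4, with failure probability $1/T$, gives a learner
using only $A,T$ whose expected regret on any $S\subseteq J$ is at most
$\lambda_0(A+\sqrt{AV_J}+|J|\Delta_J)$, for an explicit
$\lambda_0=O(\ell^2)$.
\item By its Theorem~5.2 with gap $1/4$, if $r\in[A,\sqrt{AT}]$ and a
policy has expected regret at most $r$ whenever $V=\Delta=0$, then it
has expected regret $\Omega(AT/r)$ on an environment with $V=0$ and
$\Delta=1/2$.
\item By its Corollary~5.5, every policy without a supplied variation
budget has $\E[R_T]/\Xi_A(0,\Delta)=\Omega((T/A)^{1/4})$ on some
deterministic environment.
\end{itemize}

\begin{theorem}[Attaining the frontier on all environments]
\label{thm:frontier}
For every $r\in[A,\sqrt{AT}]$, a policy knowing only $A,T,r$ satisfies
$\E[R_T]=\softO(\min\{\Psi_1,\Psi_2\})$, where
\[
 \Psi_1=r+\sqrt{rV}+\frac{AT\Delta}r,\qquad
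 \Psi_2=\frac{AT}r+(AV\Delta T)^{1/3}+\sqrt{A\Delta T}.
\]
\end{theorem}
The first bound is $\softO(r)$ when $V=\Delta=0$. The second exceeds
the supplied-budget rate by the term $AT/r$, which is then unavoidable
up to logarithms.

\begin{proof}
The learner in the second item satisfies the hypothesis of
Theorem~\ref{thm:blackbox} with $u=\lambda_0A$, $v=\lambda_0^2A$ and
$\delta_t$ multiplied by $\lambda_0$. Use the testers, candidates and
value $c=\softO(A)$ from that proof. If $c>T$, the claim is trivial.
Round $AT/r$ down to a power of two $H$. By \eqref{eq:Pi} and
\eqref{eq:balance},
\[
 \cR(\cM_H)=\softO(\Psi_1),\qquad
 \Phi=\softO(\min\{\Psi_1,\Psi_2\}).
\]
Audit $\cM_H$ successively at those thresholds $r,2r,4r,\ldots$ that
are at most $\sqrt{AT}$. After the last alarm, start the policy
attaining \eqref{eq:blackboxvar}.

Every preliminary threshold lies between $r$ and $AT/r$. By
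Theorem~\ref{thm:audit}(iii), each preliminary audit costs
$\softO(AT/r+\Phi)$. The final policy costs $\softO(\Psi_2)$. This
proves the second bound.

For the first, give the final policy the nominal threshold
$L=\sqrt{AT}$. By Theorem~\ref{thm:audit}(i) and \eqref{eq:blackbox},
each phase with threshold $L$ has conditional expected cost
$\softO(L+\Psi_1)$. The first phase has $L=r\le\Psi_1$. Each later one
follows an alarm at a threshold of at least $L/2$, so it is reached
with probability $\softO(\Psi_1/L)$ by Theorem~\ref{thm:audit}(ii).
Sum over the at most $\ell$ phases.
\end{proof}

\begin{corollary}[The optimal competitive ratio]
\label{cor:ratio}
Over policies knowing only $A,T$ and all $A$-armed environments,
\[
 \inf_\pi\sup_\nu\frac{\E_{\pi,\nu}[R_T]}{\Xi_A(V,\Delta)}
 =\widetilde\Theta\bigl((T/A)^{1/4}\bigr).
\]
\end{corollary}
\begin{proof}
Put $\lambda=(T/A)^{1/4}$ and $r=\lambda A$, so that
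$AT/r=\lambda\sqrt{AT}$. If $\Delta\le1$, use
$\Psi_1\le\lambda(A+\sqrt{AV}+\Delta\sqrt{AT})$. If $\Delta\ge1$, use
$\Psi_2\le2\lambda\sqrt{A\Delta T}+(AV\Delta T)^{1/3}$. Together with
$R_T\le T$, these give the upper bound. The lower bound is the fourth
item above.
\end{proof}

\section{Related work}
\label{sec:related}
Table~\ref{tab:rates} lists the closest linear guarantees. For fixed
$d$, $B=1$ and $Q\le\sqrt T$, the bounds of \cite{wang} have order
$T^{2/3}$ with supplied budgets and $T^{7/10}$ without them.
Theorem~\ref{thm:main} gives the optimal order $\sqrt T$ without them.

\begin{table}[H]
\centering\small
\caption{Dynamic regret for $B\ge1$, omitting logarithms and the cap at
$T$. The rates of \cite{wang} are quoted from its arXiv version.}
\label{tab:rates}
\begin{tabularx}{\textwidth}{@{}lXll@{}}
\toprule
Source & Rate & Supplied & Action sets\\
\midrule
\cite{master} & $dB^{1/3}T^{2/3}$ & nothing & fixed\\
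\cite{wang} & $d^{7/8}(QB)^{1/4}T^{1/2}+d^{5/6}B^{1/3}T^{2/3}$
 & $Q,B$, variances & changing\\
\cite{wang} & $(d^4Q^2BT^2)^{1/5}+d^{2/3}B^{1/3}T^{2/3}$
 & $Q,B$ & changing\\
\cite{wang} & previous row $+\;d^{1/5}T^{7/10}$ & nothing & changing\\
Theorem~\ref{thm:main} & $(d^2QBT)^{1/3}+\sqrt{dBT}$
 & nothing & changing\\
\bottomrule
\end{tabularx}
\end{table}

\paragraph{Variance and variation with finitely many arms.}
Variation budgets for bandits come from \cite{bgz}. The split into a
cubic statistical term and a square-root monitoring term is due to
\cite{whl}. The paper \cite{xzhang}, our starting point, gives the
dependence on the number of arms, treats small budgets, and proves the
adaptation lower bounds used above. The upper bounds in these two
papers for general environments require supplied budgets. The
budget-free noiseless bound of \cite{karnin} has a term
$(A\Delta)^{1/3}T^{2/3}$, where \eqref{eq:blackboxvar} gives
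$\sqrt{A\Delta T}$.

\paragraph{Drifting linear bandits.}
The lower bound of order $d^{2/3}B^{1/3}T^{2/3}$ for unit noise and
the bandit-over-bandit tuning method appear in \cite{csz}. The
corrected analyses of the usual forgetting estimators give order
$B^{1/4}T^{3/4}$; see the account in \cite{master}. Hu et al.\
\cite{hu} treat changing action sets with a supplied path length by a
reduction to misspecified bandits, without adapting to the noise
variance. Wang et al.\ \cite{wang} introduced the variance-dependent
linear problem and asked to close the gap to the lower bound of
\cite{whl}. Their conference version also proves a variance-dependent
linear lower bound. Their budget bounds the variances of the played
actions. Proposition~\ref{prop:interval} depends only on realized
noise, so our supplied-budget upper bound holds in that convention
too. Theorem~\ref{thm:main} uses the envelope convention of
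\cite{xzhang}. The two agree when the noise level depends only on the
round.

\paragraph{Ingredients of the base learner.}
Layered elimination is from \cite{auer02,chu}, and its tolerance of
unknown misspecification was shown in \cite{takemura}. Weighting
samples by their uncertainty within a layer, and reading the noise
level from residuals, are ideas of \cite{save}. Inequality
\eqref{eq:step} is the usual online Newton calculation \cite{hak}.
Keeping a least-squares covariance from collapsing is a classical
device in adaptive control \cite{goodwin}. Our addition is to match the
cap to the update threshold of each layer. Lemmas~\ref{lem:count} and
\ref{lem:track} then give a dimension-free drift term together with the
stationary variance-dependent rate.

\paragraph{Ingredients of the audit.}
Random tests at many time scales appear in \cite{ago,cllw,master}. The
reduction MASTER \cite{master} requires optimistic value estimates and
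a known average-regret function of at least $t^{-1/2}$, so its
guarantee does not improve below order $T^{2/3}$ at low noise. The
closest design is that of M.~Zhang \cite{mzhang} for adversarial
switching regret. We take from it the fair coin separating training
from testing, the search for regret witnesses on dyadic intervals, and
doubling once enough improvement has accumulated. That algorithm is
built around exponential weights on finitely many arms, and its bound
does not depend on variance. The additions here are black-box testers,
forecast-centered tests with a quadratic penalty, resignation, and the
mass assignment in Theorem~\ref{thm:audit}. The need to center
randomized comparisons at low noise was pointed out in
\cite[Proposition~7.1]{xzhang}.

\section{Conclusion}
For linear bandits with changing action sets and $B\ge1$, the minimax
dynamic regret is $\min\{T,(d^2QBT)^{1/3}+\sqrt{dBT}\}$ up to
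logarithms, and knowing the budgets saves at most logarithmic factors.
The audit behind this result also tunes other variance-aware learners
and determines the competitive ratio for noisy multi-armed bandits.
The linear minimax rate for $B<1$, the correct logarithmic factors, and
a budget-free bound in terms of the played variances remain open.

\appendix
\section{Oblivious lower bounds}
\label{app:lower}
We prove the lower bound in Theorem~\ref{thm:supplied}. The
constructions follow \cite{whl,csz,wang,xzhang}. We include them to
check every parameter range under our normalization. Each is a
distribution over environments drawn before play, so a bound on average
regret gives a bound on worst-case regret.

\subsection{The monitoring term}
We use \cite[Lemma~A.1]{xzhang} with gap $1/4$ and all rewards lowered
by $1/4$. Take $A\ge2$ arms and a block of $h\ge A$ rounds with
deterministic rewards $(1/4,0,\ldots,0)$. With probability $1/2$, a
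uniform arm other than the first rises to $1/2$ from a uniform time in
$\{2,\ldots,h\}$ onward. Every policy whose initial state is
independent of this draw has expected regret at least $\sqrt{Ah}/160$
on the block.

Let $A=\min\{d,T\}$ and use $A$ coordinate vectors as actions. All
these reward vectors lie in $\mathbb B$. Divide $[T]$ into
$k=\min\{\lfloor B\rfloor,\lfloor T/A\rfloor\}$ blocks of length at
least $\lfloor T/k\rfloor\ge A$, with independent draws. A rise and the
following return have total Euclidean length $1$. Thus $\Delta\le B$
and $V=0$, while the expected regret is
\begin{equation}
 \Omega(\sqrt{AkT})=\Omega\bigl(\min\{T,\sqrt{dBT}\}\bigr).
 \label{eq:monitor}
\end{equation}

\subsection{The statistical term}
Set $\varepsilon=\frac1{10}\min\{1,(d^2QB/T^2)^{1/3}\}$. It remains to
prove a lower bound $\Omega(\varepsilon T)$. If $2\varepsilon T<B$,
then $\varepsilon T\le\min\{T,B\}\le\min\{T,\sqrt{dBT}\}$, and
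\eqref{eq:monitor} suffices. Otherwise put
\[
 n=\lceil2\varepsilon T/B\rceil\le4\varepsilon T/B,\qquad
 \sigma=\tfrac12\sqrt{Q/T}>0.
\]
Use the action set $\{\pm d^{-1/2}\}^d$ and blocks of length $n$, the
last possibly shorter. In each block draw a fresh uniform
$s\in\{\pm1\}^d$ and set $\theta_t=\varepsilon s/\sqrt d$. The noise is
$\sigma$ times a variable with density $\psi^2$, where
$\psi(y)=\cos(\pi y/2)\ind\{|y|\le1\}$. Rewards lie in $[-1,1]$,
$V\le Q$, and $\Delta\le2\varepsilon T/n\le B$.

Flipping one coordinate of $s$ shifts the mean of every action by
$2\varepsilon/d$ in absolute value. Since
$\|\psi-\psi(\cdot-y)\|_2^2\le y^2\|\psi'\|_2^2=\pi^2y^2/4$, the two
reward laws have Hellinger affinity at least $1-a$, where
$a=\pi^2\varepsilon^2/(2d^2\sigma^2)$. Integrating one round at a time,
the two laws of the block's transcript have affinity at least
$(1-a)^n\ge1-na$. Their total variation distance is at most
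$\sqrt{2na}$. Moreover,
\[
 2na\le\frac{4\pi^2\varepsilon^3T}{Bd^2\sigma^2}
 \le\frac{16\pi^2}{1000}<\frac14.
\]
Each coordinate of each played action therefore has the wrong sign with
probability at least $1/4$. A wrong sign costs $2\varepsilon/d$, so the
expected regret is at least $\varepsilon T/2$. With
\eqref{eq:monitor}, this proves $\mathfrak R(d,T;Q,B)=\Omega(\Xi)$.
\qed

\end{document}
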